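\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\convw}{\rightharpoonup^*}
\newcommand{\ud}{u^\dagger}
\newcommand{\rd}{\rho^\dagger}
\DeclareMathOperator{\sign}{sign}

\title{Strong convergence and optimal rates for quasi-solutions\\
of linear inverse problems in $L^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

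\begin{document}
\maketitle

\begin{abstract}
Quasi-solutions whose radius is chosen by the discrepancy principle are known to converge weakly* in non-reflexive dual spaces. For $L^\infty(\Omega)$, we determine how much more is true. For every compact forward operator and every exact solution, we compute the limit of the worst-case $L^p$ error on any subset of $\Omega$ and characterize the radii that give strong convergence. For smoothing operators, we determine the worst-case error in every seminorm up to a constant and obtain exact rates from the geometry of the set where the solution has maximal modulus. In particular, although the method contains no smoothness penalty, it recovers two-valued solutions with $C^\beta$ interfaces at the minimax rate, without knowledge of $\beta$ or of the amplitude, up to a sharp saturation threshold. For operators of order greater than $3/2$ and $\beta>1$, it is faster than every linear method. The results apply to an elliptic inverse source problem.
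\end{abstract}

\section{Introduction}

Let $A:U\to Y$ be an injective linear operator from the dual $U$ of a separable normed space into a uniformly convex Banach space $Y$, and let $y=A\ud$ with $\rd:=\norm{\ud}_U>0$. Given data $z$ with $\norm{z-y}_Y\le\delta$, \emph{Ivanov regularization} approximates $\ud$ by the \emph{quasi-solution} $u_\rho(z)$, which attains
\begin{equation}\label{eq:ivanov}
  r(\rho,z):=\min_{u\in M_\rho}\norm{Au-z}_Y,
  \qquad M_\rho:=\{u\in U:\norm{u}_U\le\rho\}.
\end{equation}
For a fixed $\tau>1$, the \emph{discrepancy principle} accepts any radius with
\begin{equation}\label{eq:dp}
  \delta\le r(\rho,z)\le\tau\delta .
\end{equation}
Clason and Klassen \cite{CK} proved that the resulting method converges weakly* as $\delta\to0$, and that a Bregman distance is of order $\delta$ under a source condition. Their motivating case is $U=L^\infty(\Omega)$. There they observed numerically that the reconstructions are particularly good on the \emph{active set}
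\[
  \calA:=\{x\in\Omega:|\ud(x)|=\rd\},
\]
and noted that their rate does not apply to the subgradient that measures the error on this set.

The present work strengthens their convergence theorem for $U=L^\infty(\Omega)$ in three ways. Throughout, $1\le p<\infty$, and the worst case is taken over all data and radii allowed above.
\begin{itemize}
\item \emph{Strong convergence.} Quasi-solutions always converge in $L^p(\calA)$. For compact $A$, we compute the limit of the worst-case error in $L^p(G)$ for every $G\subset\Omega$ (Theorem~\ref{thm:limit}). In $L^2(\Omega)$, its square is $\int_\Omega((\rd)^2-(\ud)^2)\,dx$. Thus $\calA$ is the largest set of strong convergence.
\item \emph{Exact error.} The error on $\calA$ is bounded, without any source condition, by an explicit functional of $\ud$ (Proposition~\ref{prop:dual}). If $A$ is compatible with smooth cutoffs and $\ud=\rd$ or $\ud=-\rd$ on some ball, then this bound is attained up to a constant at every small noise level. In fact, the worst-case error in \emph{every} seminorm is then equivalent to a local modulus of continuity (Theorem~\ref{thm:exact}).
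\item \emph{Optimal rates.} Let $A$ be smoothing of order $a>3/2$, and let $\ud=\pm\rd$ on the two sides of a $C^\beta$ interface. Then the $p$th power of the worst-case $L^p(\Omega)$ error over this class has exact order $\delta^\gamma$, where
\[
 \gamma=\frac{\beta}{a+\beta/2}\ \ (\beta\le1),\qquad
 \gamma=\frac{\beta}{a+\beta-1/2}\ \ (1<\beta<a-\tfrac12),\qquad
 \gamma=\frac12\ \ (\beta>a-\tfrac12).
\]
In the first two ranges no method is faster, even one that knows $\beta$ and $\rd$ (Theorem~\ref{thm:rates}). In the last two, every linear method is slower (Proposition~\ref{prop:linear}).
\end{itemize}
There are two difficulties. Lower bounds require data for which a prescribed function is the quasi-solution selected by \eqref{eq:dp}; we construct such data from supporting functionals in $Y$. Upper bounds require a substitute for a source element, since the defining function of a $C^\beta$ interface need not lie in the range of $A^*$; we build one by localizing each dyadic piece of that function at its own scale.

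We now place these results in the literature. The classical theory of quasi-solutions, including error bounds by moduli of continuity, is presented in \cite{IVT}. Besides \cite{CK}, the closest work is that of Kaltenbacher and Klassen \cite{KK}. They prove convergence and rates under variational source conditions in an abstract setting, observe that a stability estimate on $M_{\rd}$ bounds any error functional, and derive estimates in negative Sobolev norms for a source problem. Newton-type methods that apply in $L^\infty$ are studied in \cite{KKP,PR}, and a converse result for skewed Bregman distances is given in \cite{Flemming}. The principle that weak convergence to an extreme point is strong is classical \cite{Visintin}. Convergence in $L^p$ for discrete-valued solutions was shown, without rates, for a multi-bang penalty in \cite{CD}. The qualitative convergence on $\calA$ is an instance of this principle; our contribution there is the converse and the exact limit.

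Rates for bang-bang controls are known under a measure condition on the adjoint state \cite{DH,WW}. We borrow the growth inequality behind them, but apply it to a function that need not be an adjoint state. Box constraints were used in \cite{Mao} to recover binary functions from few Fourier coefficients. In statistics, boundaries and edges are estimated by procedures designed for that purpose, from direct \cite{MT} or indirect \cite{CaD,GZ} observations, and our classes of interfaces are modeled on the smoothness and margin conditions of \cite{AT}. We know of no earlier proof that a norm bound in $L^\infty$ alone gives optimal rates for smooth interfaces.

Section~\ref{sec:support} constructs data with prescribed quasi-solutions. Section~\ref{sec:strong} treats strong convergence, parameter choice, and the worst-case error. Rates and their optimality are the subject of Section~\ref{sec:rates}, and Section~\ref{sec:example} applies them to the model problem of \cite{CK}.

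\section{Quasi-solutions and supporting functionals in image space}\label{sec:support}

All spaces are real. We keep the hypotheses of \cite{CK} throughout.

\begin{assumption}\label{ass:A}
The operator $A$ is linear, bounded, and injective with dense range. If $u_n\convw u$ in $U$ and $Au_n\to q$ in $Y$, then $Au=q$.
\end{assumption}

Then \eqref{eq:ivanov} has a unique minimizer for all $\rho\ge0$ and $z\in Y$; see \cite[Sec.~2]{CK}. The possible outputs of the method, and the elements of $M_{\rd}$ that nearly reproduce $y$, form the sets
\begin{align*}
 S(\delta)&:=\{u_\rho(z):\norm{z-y}\le\delta,\ \rho\ge0,\ \delta\le r(\rho,z)\le\tau\delta\},\\
 T(\delta)&:=\{u\in M_{\rd}:\norm{Au-y}\le\delta\}.
\end{align*}
For a seminorm $N$ on $U$, the \emph{worst-case error} and the \emph{local modulus of continuity} are
\[
 e_N(\delta):=\sup_{u\in S(\delta)}N(u-\ud),\qquad
 \omega_N(\delta):=\sup_{u\in T(\delta)}N(u-\ud).
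\]
We begin by restating the known convergence theory \cite{CK,KK} in this notation.

\begin{lemma}\label{lem:basic}
For $0<\delta<\norm{y}$, we have $\emptyset\ne S(\delta)\subset T((1+\tau)\delta)$ and $e_N(\delta)\le(1+\tau)\omega_N(\delta)$. If $\delta_n\to0$ and $u_n\in T(\delta_n)$, then $u_n\convw\ud$.
\end{lemma}
\begin{proof}
The function $r(\cdot,y)$ is Lipschitz continuous with $r(0,y)=\norm y$ and $r(\rd,y)=0$, so $S(\delta)\neq\emptyset$. Suppose that $\norm{z-y}\le\delta$ and that \eqref{eq:dp} holds with $\rho>\rd$. Then $\ud$ is a minimizer in \eqref{eq:ivanov} and lies in the interior of $M_\rho$. By convexity it minimizes the residual over $U$, and the density of the range gives $r(\rho,z)=0$, a contradiction. Hence $\rho\le\rd$, and the inclusion follows from the triangle inequality. By convexity, $\omega_N(\lambda\delta)\le\lambda\omega_N(\delta)$ for $\lambda\ge1$, which yields the error bound. Finally, $M_{\rd}$ is weakly* sequentially compact, and by Assumption~\ref{ass:A} every subsequential limit of $\{u_n\}$ equals $\ud$.
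\end{proof}

For $w\in Y^*\setminus\{0\}$, let $\nu(w)\in Y$ be the unique unit vector with $\dual{w,\nu(w)}=\norm w$. The map $\nu$ is continuous by uniform convexity, since $w_k\to w$ implies $\norm{\nu(w_k)+\nu(w)}\to2$. The next lemma is the usual dual characterization of a metric projection.

\begin{lemma}\label{lem:support}
Let $u\in M_\rho$, $z\in Y$, and $\sigma>0$. Then $u=u_\rho(z)$ and $r(\rho,z)=\sigma$ if and only if there is a $w\in Y^*\setminus\{0\}$ with
\begin{equation}\label{eq:support}
 \dual{A^*w,u}=\rho\norm{A^*w}\qquad\text{and}\qquad z=Au+\sigma\nu(w).
\end{equation}
\end{lemma}
\begin{proof}
If \eqref{eq:support} holds, then every $u'\in M_\rho$ satisfies
\[
 \norm w\norm{z-Au'}\ge\dual{w,z-Au'}=\sigma\norm w+\dual{A^*w,u-u'}\ge\sigma\norm w,
\]
with equality for $u'=u$. Conversely, separating $A(M_\rho)$ from the open ball of radius $\sigma$ around $z$ gives a $w\ne0$ with
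\[
 \rho\norm{A^*w}\le\dual{w,z}-\sigma\norm w\le\dual{w,Au}\le\rho\norm{A^*w}.
\]
Equality holds throughout, and this is \eqref{eq:support}.
\end{proof}

Recall that $Y$ is \emph{smooth} if its norm is G\^ateaux differentiable away from $0$, as for $L^q$ with $1<q<\infty$. Under a source condition, the method can then return a slightly shrunken copy of any element of the corresponding face of $M_{\rd}$ whose image is close to $y$.

\begin{proposition}\label{prop:face}
Let $Y$ be smooth, and let $w\ne0$ satisfy $\dual{A^*w,\ud}=\rd\norm{A^*w}$. There are $\kappa>0$ and $\eps\in(0,1]$ such that, for $0<\delta\le1/(2\kappa)$,
\[
 u\in T(\eps\delta),\quad\dual{A^*w,u-\ud}=0
 \qquad\Longrightarrow\qquad(1-\kappa\delta)u\in S(\delta).
\]
\end{proposition}
\begin{proof}
Normalize $\norm w=1$. Since $A^*$ is injective, $\dual{w,y}=\rd\norm{A^*w}>0$. The derivative of the norm at $\nu(w)$ is $w$, so $\eps:=1-\norm{\nu(w)-\kappa y}$ is positive for some $\kappa>0$. Put $\rho=(1-\kappa\delta)\rd$ and $z=(1-\kappa\delta)Au+\delta\nu(w)$. Lemma~\ref{lem:support} gives $u_\rho(z)=(1-\kappa\delta)u$ and $r(\rho,z)=\delta$. Moreover,
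\[
 \norm{z-y}=\norm{\delta(\nu(w)-\kappa y)+(1-\kappa\delta)(Au-y)}\le(1-\eps)\delta+\eps\delta=\delta.\qedhere
\]
\end{proof}

From now on, $U=L^\infty(\Omega)$ for a bounded, non-empty open set $\Omega\subset\R^d$.

\begin{lemma}\label{lem:adjoint}
If $u_n\convw u$, then $Au_n\rightharpoonup Au$, and the convergence is strong if $A$ is compact. The range $R(A^*)$ is a dense subspace of $L^1(\Omega)$, and
$W:=\{w\in Y^*:A^*w\ne0\text{ a.e.}\}$ is dense in $Y^*$.
\end{lemma}
\begin{proof}
The sequence $\{Au_n\}$ is bounded in a reflexive space. If a subsequence converges weakly to $q$, Mazur's lemma gives convex combinations of its tails that converge strongly to $q$. The same combinations of the $u_n$ converge weakly* to $u$, so $q=Au$. This proves the first claim.

Consequently, $E\mapsto\dual{w,A\one_E}$ is a countably additive, absolutely continuous measure, and $A^*w\in L^1(\Omega)$ by the Radon--Nikodym theorem. The range of $A^*$ is dense because $A$ is injective.

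The sets $W_k:=\{w:|\{A^*w=0\}|<1/k\}$ are open, as the measure of the zero set is upper semi-continuous on $L^1(\Omega)$. Approximating the constant $1$ gives some $w'\in W_k$. For any $w$, the sets $\{A^*w+tA^*w'=0,\ A^*w'\ne0\}$, $t\in\R$, are pairwise disjoint. Hence $w+tw'\in W_k$ for all but countably many $t$, and $W_k$ is dense. Baire's theorem now applies to $W=\bigcap_kW_k$.
\end{proof}

Every $u\in M_\rho$ is the weak* limit of a sequence with values in $\{-\rho,\rho\}$, as one sees by matching averages on finer and finer partitions. For compact operators, this allows us to make a quasi-solution two-valued while keeping both its radius and its residual.

\begin{proposition}\label{prop:bang}
Let $A$ be compact, $\rho>0$, and $r(\rho,z)>0$. Every neighborhood of $z$ contains a $z'$ with $r(\rho,z')=r(\rho,z)$ and $|u_\rho(z')|=\rho$ almost everywhere.
\end{proposition}
\begin{proof}
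Let $u=u_\rho(z)$ and $\sigma=r(\rho,z)$, take $w$ from \eqref{eq:support}, and put $Z=\{A^*w=0\}$. Then $u=\rho\sign A^*w$ outside $Z$. Given $\eps>0$, Lemma~\ref{lem:adjoint} and the preceding observation yield a $b$ with $|b|=1$ and $\norm{A(\one_Z(\rho b-u))}<\eps$. There are $w_k\in W$ with $A^*w_k\to b$ in $L^1(\Omega)$, and then $\sign A^*w_k\to b$ in measure. For some $w'\in W$, we therefore have $\norm{A(\tilde u-u)}<\eps$, where
\[
 \tilde u:=u\,\one_{\Omega\setminus Z}+\rho\sign(A^*w')\one_Z .
\]
As in the proof of Lemma~\ref{lem:adjoint}, $w_t:=w+tw'\in W$ for all but countably many $t>0$. Along these $t\to0$, the functions $u_t:=\rho\sign A^*w_t$ converge almost everywhere to $\tilde u$. Thus
\[
 z_t:=Au_t+\sigma\nu(w_t)\to z+A(\tilde u-u),
\]
and $\norm{z_t-z}<\eps$ for small $t$. By Lemma~\ref{lem:support}, $u_\rho(z_t)=u_t$ and $r(\rho,z_t)=\sigma$.
\end{proof}

\section{Strong convergence and parameter choice}\label{sec:strong}

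For measurable $G\subset\Omega$ and $N=\norm{\cdot}_{L^p(G)}$, we write $e_{p,G}$ and $\omega_{p,G}$ for $e_N$ and $\omega_N$.

\subsection{Strong convergence}

The limiting error is described by the function
\[
 m_p(t):=\frac{(\rd+t)(\rd-t)^p+(\rd-t)(\rd+t)^p}{2\rd},\qquad|t|\le\rd,
\]
which vanishes exactly at $t=\pm\rd$. For example, $m_2(t)=(\rd)^2-t^2$.

\begin{theorem}\label{thm:limit}
For every measurable $G\subset\Omega$, we have $\limsup_{\delta\to0}e_{p,G}(\delta)^p\le\int_Gm_p(\ud)\,dx$. In particular, $e_{p,\calA}(\delta)\to0$. If $A$ is compact, then
\begin{equation}\label{eq:limit}
 \lim_{\delta\to0}e_{p,G}(\delta)^p=\int_Gm_p(\ud)\,dx,
\end{equation}
so that $e_{p,G}(\delta)\to0$ if and only if $|G\setminus\calA|=0$.
\end{theorem}
\begin{proof}
Put $b_p(t)=((\rd-t)^p-(\rd+t)^p)/(2\rd)$. A convex function lies below its chord, so every $u\in M_{\rd}$ satisfies
\begin{equation}\label{eq:chord}
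 |u-\ud|^p\le m_p(\ud)+b_p(\ud)(u-\ud)\quad\text{a.e.},
\end{equation}
with equality where $|u|=\rd$. Let $\delta_n\to0$ and $u_n\in S(\delta_n)$. By Lemma~\ref{lem:basic}, $u_n\in M_{\rd}$ and $u_n\convw\ud$. Integrating \eqref{eq:chord} over $G$ gives the upper bound.

Now let $A$ be compact, and choose $\rho_n>0$ with $r(\rho_n,y)=\delta_n$. Proposition~\ref{prop:bang} with $z=y$ provides $u_n\in S(\delta_n)$ with $|u_n|=\rho_n$ almost everywhere. Since $u_n\in M_{\rd}$ and $u_n\convw\ud$, we have $\rho_n\to\rd$. The functions $(\rd/\rho_n)u_n$ give equality in \eqref{eq:chord}, and their uniform distance from $u_n$ tends to zero. This proves \eqref{eq:limit}.
\end{proof}

Compactness cannot simply be dropped: for the embedding of $L^\infty(\Omega)$ into $L^2(\Omega)$, we have $e_{2,\Omega}(\delta)\le(1+\tau)\delta$ for every $\ud$.

\subsection{Parameter choice}

For ill-posed problems, weak* convergence for all data holds precisely when the radii are bounded and $\liminf\rho_n\ge\rd$; see \cite[Sec.~3.2]{CK}. The counterpart for strong convergence shows that a fixed overestimate of $\rd$ destroys it on every set.

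\begin{proposition}\label{prop:choice}
Let $A$ be compact, $|G|>0$, $0<\delta_n\to0$, and $\rho_n\ge0$. The following are equivalent:
\begin{enumerate}
\item whenever $\norm{z_n-y}\le\delta_n$, the sequence $u_{\rho_n}(z_n)$ converges to $\ud$ both weakly* in $L^\infty(\Omega)$ and strongly in $L^p(G)$;
\item $\rho_n\to\rd$ and $|G\setminus\calA|=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $u_n=u_{\rho_n}(z_n)$. If (ii) holds, comparison with $(\rho_n/\rd)\ud$ in \eqref{eq:ivanov} gives $Au_n\to y$. Hence $(\rd/\rho_n)u_n\in T(\eps_n)$ for some $\eps_n\to0$, and (i) follows from Lemma~\ref{lem:basic} and \eqref{eq:chord}.

Conversely, $Y$ is infinite-dimensional, so the compact sets $A(M_{\rho_n})$ have empty interior. By Proposition~\ref{prop:bang}, we can thus choose admissible $z_n$ with $|u_n|=\rho_n$ almost everywhere. Convergence in $L^p(G)$ forces $\rho_n$ to have a limit $\hat\rho$, with $|\ud|=\hat\rho$ on $G$ and hence $\hat\rho\le\rd$. Weak* convergence gives $\rd\le\hat\rho$.
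\end{proof}

\subsection{Worst-case error}

Let $s:=\sign(\ud)\one_\calA$. The sign of the error is known on the active set, so that
\begin{equation}\label{eq:linear}
 \norm{u-\ud}_{L^1(G)}=\int_Gs\,(\ud-u)\,dx\qquad\text{for }u\in M_{\rd},\ G\subset\calA .
\end{equation}
This makes the modulus accessible by duality. For $G\subset\calA$, define
\[
 \Phi_G(\delta):=\inf_{w\in Y^*}\Big\{\delta\norm w+\int_\Omega\big(\rd|A^*w-s\one_G|-(A^*w-s\one_G)\ud\big)\,dx\Big\}.
\]
This is a one-sided relative of the approximate source conditions of \cite{Hofmann}. Since $R(A^*)$ is dense in $L^1(\Omega)$, we always have $\Phi_G(\delta)\to0$ as $\delta\to0$.

\begin{proposition}\label{prop:dual}
For $G\subset\calA$ and $\delta>0$, we have $\omega_{1,G}(\delta)=\Phi_G(\delta)$ and
\[
 \omega_{p,G}(\delta)^p\le(2\rd)^{p-1}\Phi_G(\delta),
\]
with equality if $A$ is compact.
\end{proposition}
\begin{proof}
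The function $F(u,w)=\dual{s\one_G-A^*w,\ud-u}+\delta\norm w$ is affine and continuous in $u$ on the weakly* compact convex set $M_{\rd}$, and convex and continuous in $w$. By the minimax theorem \cite{Sion}, $\sup_u\inf_wF=\inf_w\sup_uF$. The right-hand side is $\Phi_G(\delta)$. On the left, the infimum equals \eqref{eq:linear} if $u\in T(\delta)$ and $-\infty$ otherwise. This proves the first claim, and the inequality follows from $|u-\ud|\le2\rd$.

Let $A$ be compact, $u\in T(\delta)$, and $0<\lambda<1$. Choose $u_k\convw\ud+\lambda(u-\ud)$ with $|u_k|=\rd$. Then $u_k\in T(\delta)$ for large $k$. On $G$ we have $|u_k-\ud|\in\{0,2\rd\}$, so \eqref{eq:linear} gives
\[
 \norm{u_k-\ud}^p_{L^p(G)}=(2\rd)^{p-1}\int_Gs\,(\ud-u_k)\,dx\to\lambda(2\rd)^{p-1}\norm{u-\ud}_{L^1(G)}.
\]
It remains to let $\lambda\to1$ and take the supremum over $u$.
\end{proof}

We next show that the method actually incurs the error predicted by the modulus. We say that $\ud$ \emph{has a plateau} if $\ud=\rd$ almost everywhere or $\ud=-\rd$ almost everywhere on some ball in $\Omega$.

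\begin{theorem}\label{thm:exact}
Let $Y$ be smooth and $C_c^\infty(\Omega)\subset R(A^*)$. Suppose that for each $\psi\in C_c^\infty(\Omega)$ there is a $C_\psi$ with $\norm{A(\psi v)}\le C_\psi\norm{Av}$ for all $v\in L^\infty(\Omega)$. If $\ud$ has a plateau, there are $c,\delta_0>0$ such that
\[
 c\,\omega_N(\delta)\le e_N(\delta)\le(1+\tau)\,\omega_N(\delta)
\]
for all $0<\delta\le\delta_0$ and all seminorms $N$ on $L^\infty(\Omega)$.
\end{theorem}
\begin{proof}
Only the lower bound remains to be shown. Choose disjoint closed balls $B_1,B_2$ in the plateau, and non-zero test functions $A^*w_i$ supported in $B_i$ that have the sign of $\ud$. Proposition~\ref{prop:face} applies to $w_i$ and gives constants $\kappa_i,\eps_i$. Fix $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$, $\psi=0$ on $B_1$, and $\psi=1$ on $B_2$. Put $\lambda=\min\{\eps_1,\eps_2\}/(1+C_\psi)$.

Let $\kappa_1\delta,\kappa_2\delta\le1/2$ and $\ud+v\in T(\delta)$. Split $v$ into $v_1=\psi v$ and $v_2=(1-\psi)v$. The function $\ud+\lambda v_i$ is a pointwise convex combination of $\ud$ and $\ud+v$, and $\norm{A(\lambda v_i)}\le\eps_i\delta$. It therefore lies in $T(\eps_i\delta)$. Since $v_i=0$ on $B_i$, Proposition~\ref{prop:face} shows that both $(1-\kappa_i\delta)(\ud+\lambda v_i)$ and $(1-\kappa_i\delta)\ud$ belong to $S(\delta)$. Taking their difference yields $\frac\lambda2N(v_i)\le2e_N(\delta)$. Hence $N(v)\le8e_N(\delta)/\lambda$.
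\end{proof}

\section{Convergence rates}\label{sec:rates}

We now evaluate $\Phi_G$ for operators with a finite degree of smoothing. Let $\norm\cdot_t$ be the norm of $H^t(\R^d)$, where functions on $\Omega$ are extended by zero unless stated otherwise. The following is assumed in the whole section.

\begin{assumption}\label{ass:smooth}
We have $d\ge2$, the space $Y$ is smooth, and $A$ is compact. There are $a>1/2$, a constant $C$, and constants $C_\psi$ for $\psi\in C_c^\infty(\Omega)$ such that all $v\in L^\infty(\Omega)$ satisfy
\[
 C_\psi^{-1}\norm{A(\psi v)}\le\norm{\psi v}_{-a}\le C_\psi\norm{Av},
 \qquad\Big|\int_\Omega v\,dx\Big|\le C\norm{Av}.
\]
\end{assumption}

An example for any such $a$ is $A=(I-\Delta)^{-a/2}$, with $Y$ the closure of $A(L^\infty(\Omega))$ in $L^2(\R^d)$. Another is given in Section~\ref{sec:example}.

Fix a compact set $K\subset\Omega$ with non-empty interior and a compact neighborhood $K'\subset\Omega$ of $K$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds with constants independent of the noise level and of the scales $h,j,J$ below; $\delta$ and $h$ are always sufficiently small. Taking $\psi=1$ on $K'$ gives
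\begin{align}
 \Big|\int_\Omega(f+c)v\,dx\Big|&\lesssim(\norm f_a+|c|)\norm{Av}
 &&\text{if }\operatorname{supp}f\subset K',\ c\in\R,\label{eq:test}\\
 \norm{Av}&\lesssim\norm v_{-a}&&\text{if }\operatorname{supp}v\subset K'.\label{eq:forward}
\end{align}
In the same way, $|\int_\Omega fv\,dx|\le C_f\norm{Av}$ for each $f\in C_c^\infty(\Omega)$, so $f\in R(A^*)$ by the Hahn--Banach theorem. Thus $A$ satisfies the hypotheses of Theorem~\ref{thm:exact}. Together with Lemma~\ref{lem:basic} and Proposition~\ref{prop:dual}, we obtain for $G\subset\calA$ that
\begin{equation}\label{eq:reduction}
 e_{p,G}(\delta)^p\lesssim\Phi_G(\delta),\qquad\text{and}\qquad
 e_{p,G}(\delta)^p\asymp\Phi_G(\delta)\ \text{ if $\ud$ has a plateau.}
\end{equation}

For $\beta>0$, let $C^\beta=C^{k,\beta-k}$ with $k=\lceil\beta\rceil-1$. Given $\rd,L>0$, let $\calF_\beta$ be the class of functions $\rd\sign\phi$ on $\Omega$, where
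\begin{equation}\label{eq:class}
 \norm\phi_{C^\beta(\R^d)}\le L,\qquad\phi=-1\text{ outside }K,\qquad
 |\{|\phi|\le t\}|\le Lt\quad(0<t<1).
\end{equation}
If $D$ is relatively compact in the interior of $K$ and is locally the subgraph of a $C^\beta$ function, then $\rd(2\one_D-1)\in\calF_\beta$ for large $L$. To see this, glue the local defining functions and the constants $\pm1$ by a finite partition of unity. All terms have the same sign at each point, so the measure condition is preserved. Finally, set
\[
 \gamma(\beta):=\frac{\beta}{a+\beta-\frac12\min\{\beta,1\}},\qquad
 \gamma_*:=\max\Big\{\frac12,\frac2{2a+1}\Big\}.
\]

\subsection{Upper bounds}

Fix $\eta\in C_c^\infty(\R^d)$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $\eta_j=2^{jd}\eta(2^j\cdot)$, and let $j_0\ge0$ be so large that the $2^{-j_0}$-neighborhood of $K$ lies in $K'$. For rough active sets, it suffices to mollify $s$.

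\begin{proposition}\label{prop:rough}
Suppose that $s$ equals a constant $s_\infty$ on $\Omega\setminus K$, and extend it by this constant. If $0<\beta\le1$ and $\norm{s(\cdot+x)-s}_{L^1(\R^d)}\le L|x|^\beta$ for all $x\in\R^d$, then $\Phi_\calA(\delta)\lesssim\delta^{\gamma(\beta)}$. The constant depends on $\ud$ only through $\rd$ and $L$.
\end{proposition}
\begin{proof}
Let $f_j=\eta_j*(s-s_\infty)$. Then $\norm{f_j+s_\infty-s}_{L^1}\lesssim2^{-j\beta}$. For each multi-index $\alpha$, the kernel $\partial^\alpha(\eta_j-\eta_{j-1})$ has mean zero, and $\norm{s(\cdot+x)-s}_{L^2}^2\le2L|x|^\beta$. Hence
\[
 \norm{\partial^\alpha(f_j-f_{j-1})}_{L^2}\lesssim2^{j(|\alpha|-\beta/2)}.
\]
Interpolation and summation give $\norm{f_J}_a\lesssim2^{J(a-\beta/2)}$ for $J\ge j_0$. For $u\in T(\delta)$, we conclude from \eqref{eq:linear} and \eqref{eq:test} that
\[
 \norm{u-\ud}_{L^1(\calA)}\lesssim\delta\,2^{J(a-\beta/2)}+2^{-J\beta}.
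\]
Choose $J$ with $2^{-J(a+\beta/2)}\asymp\delta$.
\end{proof}

To profit from smoother interfaces, we approximate $\phi$ instead of its sign. The fine scales of $\phi$ affect the sign only near the interface, and discarding them elsewhere gains half a derivative.

\begin{proposition}\label{prop:smooth}
Let $\beta>1$. Uniformly in $\ud\in\calF_\beta$,
\[
 \Phi_\Omega(\delta)\lesssim
 \begin{cases}
  \delta^{\gamma(\beta)}&\text{if }\beta<a-\frac12,\\
  \delta^{1/2}|\log\delta|^{1/4}&\text{if }\beta=a-\frac12,\\
  \delta^{1/2}&\text{if }\beta>a-\frac12.
 \end{cases}
\]
\end{proposition}
\begin{proof}
Let $\phi$ be as in \eqref{eq:class}, and put $g_j=(\eta_j-\eta_{j-1})*\phi$. Taylor's theorem and the moment conditions give
\[
 \norm{\phi-\eta_j*\phi}_{L^\infty}\le C_02^{-j\beta},\qquad
 \norm{\partial^\alpha g_j}_{L^\infty}\le C_\alpha2^{j(|\alpha|-\beta)}.
\]
Mollify the indicator of the $2^{-j}$-neighborhood of $\{|\phi|\le2^{-j}\}$ with a non-negative kernel of radius $2^{-j}$. The result $\chi_j$ satisfies
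\[
 0\le\chi_j\le1,\qquad\chi_j=1\text{ on }\{|\phi|\le2^{-j}\},\qquad
 \norm{\partial^\alpha\chi_j}_{L^\infty}\lesssim2^{j|\alpha|}.
\]
Since $\phi$ is Lipschitz continuous, $\operatorname{supp}\chi_j\subset\{|\phi|\le\Lambda2^{-j}\}$ with $\Lambda=\Lambda(L,d)$. Enlarge $j_0$ so that $\Lambda2^{-j_0}<1$ and $C_0\sum_{j>j_0}2^{-j(\beta-1)}\le\frac12$. For $j>j_0$, the support of $\chi_j$ then lies in $K$ and has measure at most $L\Lambda2^{-j}$. For $J>j_0$, define
\[
 f_J:=\eta_{j_0}*\phi+\sum_{j=j_0+1}^J\chi_jg_j .
\]

We first compare $f_J$ with $\phi$. If $\chi_j(x)\ne1$, then $2^{-j}<|\phi(x)|$, and therefore $|g_j(x)|\le C_02^{-j(\beta-1)}|\phi(x)|$. It follows that
\begin{equation}\label{eq:relative}
 |\phi-f_J|\le\sum_{j=j_0+1}^J(1-\chi_j)|g_j|+|\phi-\eta_J*\phi|
 \le\tfrac12|\phi|+C_02^{-J\beta}.
\end{equation}

Next, $f_J+1$ is supported in $K'$. The product rule and the bound on the supports give
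\[
 \norm{\chi_jg_j}_t\lesssim2^{j(t-\beta-1/2)}
\]
for integers $t\ge0$, and by interpolation for all $t\ge0$. Thus $B_J:=1+\norm{f_J+1}_a$ satisfies $B_J\lesssim2^{J(a-\beta-1/2)}$ if $\beta<a-\frac12$, and $B_J\lesssim1$ if $\beta>a-\frac12$. If $\beta=a-\frac12$, then for $i\le j$,
\[
 |(\chi_ig_i,\chi_jg_j)_{H^a}|\le\norm{\chi_ig_i}_{a+1}\norm{\chi_jg_j}_{a-1}\lesssim2^{i-j},
\]
so that $B_J\lesssim J^{1/2}$.

Now let $u\in T(\delta)$, $v=\ud-u$, and $E=\norm v_{L^1(\Omega)}$. Since $v=|v|\sign\phi$ almost everywhere, \eqref{eq:relative} and \eqref{eq:test} yield
\[
 \frac12\int_\Omega|\phi||v|\,dx\le\int_\Omega f_Jv\,dx+C_02^{-J\beta}E\lesssim B_J\delta+2^{-J\beta}E .
\]
We bound the left-hand side from below by the argument familiar from bang-bang control \cite{DH,WW}. For $0\le t<1$, we have $\int_\Omega|\phi||v|\,dx\ge t(E-2\rd Lt)$. The choice $t=E/(4\rd\max\{L,|\Omega|\})\le\frac12$ shows that this integral is $\gtrsim E^2$. Consequently,
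\[
 E\lesssim(B_J\delta)^{1/2}+2^{-J\beta}.
\]
If $\beta\le a-\frac12$, choose $J$ with $2^{-J(a+\beta-1/2)}\asymp\delta$. Otherwise let $J\to\infty$.
\end{proof}

\subsection{Lower bounds}

We first prove bounds that hold at each individual solution. They use perturbations on short segments crossing the interface and require no regularity. Write $x=(x',x_d)$.

\begin{lemma}\label{lem:segments}
Let $D\subset K$ be a Borel set with $|D|>0$. For small $h>0$, there are a measurable set $P_h\subset\R^{d-1}$ with $|P_h|\asymp1$ and a measurable function $t:P_h\to\R$ such that each segment
\[
 I(x')=\{x'\}\times[t(x'),t(x')+h],\qquad x'\in P_h,
\]
lies in $K'$ and meets $D$ in length $h/2$.

Let $m\ge1$ be an integer with $m\ne a-\frac12$. If $|v|\lesssim1$, $v$ vanishes outside these segments, and $v$ is orthogonal on almost every segment to the polynomials of degree less than $m$, then $\norm{Av}\lesssim h^{\min\{a+1/2,\,m+1\}}$.
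\end{lemma}
\begin{proof}
The function $q(x',t)=h^{-1}\int_t^{t+h}\one_D(x',x_d)\,dx_d$ is measurable in $x'$ and continuous with compact support in $t$. Set $P_h=\{x':\max_tq(x',t)>\frac12\}$, and let $t(x')$ be the first point at which $q(x',\cdot)=\frac12$. This function is measurable, since $t(x')\le t_0$ is equivalent to $\sup_{t\le t_0}q(x',t)\ge\frac12$. If the slice of $D$ over $x'$ has positive length, then $x'\in P_h$ for all small $h$ by Lebesgue's density theorem. Fatou's lemma gives $\liminf_{h\to0}|P_h|>0$. Every segment meets $K$, which proves the remaining assertions of the first part.

On almost every line, the one-dimensional Fourier transform of $v$ is $\lesssim h\min\{1,|hk|^m\}$ in modulus. Using \eqref{eq:forward}, Plancherel's theorem in $x'$, and a splitting at $|k|=1/h$, we find
\[
 \norm{Av}^2\lesssim\int_{P_h}\norm{v(x',\cdot)}^2_{H^{-a}(\R)}\,dx'
 \lesssim h^2\int_\R\frac{\min\{1,|hk|^{2m}\}}{(1+k^2)^a}\,dk\lesssim h^{2a+1}+h^{2m+2}.\qedhere
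\]
\end{proof}

\begin{proposition}\label{prop:lower}\leavevmode
\begin{enumerate}
\item Let $a\ne\frac32$. If $\ud$ is non-constant, $|\ud|=\rd$ on $\Omega$, and $\ud=-\rd$ outside $K$, then $\Phi_\Omega(\delta)\gtrsim\delta^{\gamma_*}$.
\item If $\calA\subset K$, $|\calA|>0$, and $\norm{\ud}_{L^\infty(\Omega\setminus\calA)}<\rd$, then $\Phi_\calA(\delta)\gtrsim\delta^{2/(2a+1)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use a Borel representative of $\ud$. For (i), apply Lemma~\ref{lem:segments} with $D=\{\ud=\rd\}$ and $m=1$. Let $v=-\ud$ on the segments and $v=0$ elsewhere. Then $v$ has mean zero on almost every segment, so $\norm{Av}\lesssim h^{1/\gamma_*}$. Moreover, $\ud+v\in M_{\rd}$ and $\norm v_{L^1}\gtrsim h$. Taking $h$ to be a small multiple of $\delta^{\gamma_*}$ proves the claim.

For (ii), take $D=\calA$ and $m>a$. Rescale a segment to $[0,1]$, and let $F$ be the half that lies outside $\calA$. By the Remez inequality, there is a $\theta=\theta(m)>0$ such that each polynomial $\pi$ of degree less than $m$ satisfies $|\pi|\ge\theta\max_{[0,1]}|\pi|$ outside a subset of $[0,1]$ of length $\frac14$. Hence $\int_F\pi^2\ge\frac14\theta^2\max_{[0,1]}|\pi|^2$. There is thus a unique such polynomial with
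\[
 \int_F\pi q=\int_{[0,1]\setminus F}sq\qquad\text{for all polynomials $q$ of degree less than $m$},
\]
and the choice $q=\pi$ shows that $|\pi|\le2\theta^{-2}$. Its coefficients depend measurably on $x'$.

Define $v=\pi$ on $F$, $v=-s$ on the other half of each segment, and $v=0$ elsewhere. Then $\norm v_{L^1(\calA)}\gtrsim h$, and Lemma~\ref{lem:segments} gives $\norm{Av}\lesssim h^{a+1/2}$. Because $|\ud|$ stays away from $\rd$ outside $\calA$, we have $\ud+\eps v\in M_{\rd}$ for some $\eps>0$ independent of $h$. Take $h$ to be a small multiple of $\delta^{2/(2a+1)}$.
\end{proof}

We turn to bounds for arbitrary methods. For any map $R:Y\to L^p(\Omega)$, let
\[
 \operatorname{err}_p(R,\delta):=\sup\{\norm{R(z)-u}_{L^p(\Omega)}:u\in\calF_\beta,\ \norm{z-Au}\le\delta\}.
\]
After a translation, the closure of some cube $Q=(-2\ell,2\ell)^d$ lies in the interior of $K$. By gluing defining functions of a smooth domain with a flat face, we obtain a function $\phi_0\in C^\infty(\R^d)$ with the following properties: $\phi_0=x_d$ on $Q$, the function $\phi_0+1$ is compactly supported in the interior of $K$, and \eqref{eq:class} holds for large $L$.

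\begin{proposition}\label{prop:minimax}
For every $\beta>0$ and all sufficiently large $L$, we have $\inf_R\operatorname{err}_p(R,\delta)^p\gtrsim\delta^{\gamma(\beta)}$.
\end{proposition}
\begin{proof}
We use the standard two-point argument. Fix an integer $m>a$ and a non-zero $\vartheta\in C_c^\infty((0,1)^{d-1})$ with $0\le\vartheta\le1$. Put
\[
 g_0(x')=h^\beta\sum_n\vartheta(x'/h-2^mn),
\]
where the sum runs over all $n\in\mathbb Z^{d-1}$ with $2^mh(n+[0,1]^{d-1})\subset(-\ell,\ell)^{d-1}$. Let $\Theta_t$ be translation by $t$ in the direction $x_1$, and define
\[
 \Pi:=\prod_{i=0}^{m-1}(I-\Theta_{2^ih})=\sum_{l=0}^{2^m-1}\pm\Theta_{lh},\qquad g:=\Pi g_0 .
\]
The signs are those of the Prouhet--Thue--Morse sequence. The translates $\Theta_{lh}g_0$ in this sum have disjoint supports. Hence $|g|\le h^\beta$ and $|\partial^\alpha g|\lesssim h^{\beta-|\alpha|}$, which implies $\norm g_{C^\beta}\lesssim1$.

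Choose $\zeta\in C_c^\infty((-2\ell,2\ell))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\ell,\ell]$. For $h^\beta\le\ell/2$, set $\phi_\pm=\phi_0\pm\zeta(x_d)g(x')$. If $t\le\ell/2$, the set $\{|\phi_\pm|\le t\}$ meets each vertical line of $Q$ in an interval of length $2t$. Thus $u_\pm:=\rd\sign\phi_\pm\in\calF_\beta$ once $L$ is large, independently of $h$. Since the supports are disjoint, almost everywhere
\[
 u_+-u_-=2\rd\sign(g)\one_{\{|x_d|<|g(x')|\}}=\Pi v_0,\qquad
 v_0:=2\rd\one_{\{|x_d|<g_0(x')\}}.
\]
In particular, $\norm{u_+-u_-}^p_{L^p}\asymp h^\beta$.

The Fourier symbol of $\Pi$ is $\lesssim\min\{1,|hk_1|^m\}$ in modulus. This gives, first,
\[
 \norm{\Pi v_0}_{-a}\lesssim h^a\norm{v_0}_{L^2}\lesssim h^{a+\beta/2}.
\]
For a second estimate, let $\tilde v_0$ be the Fourier transform of $v_0$ in $x'$, and put $V(k')=\int_\R|\tilde v_0(k',x_d)|\,dx_d$. Then $|\hat v_0(k)|\lesssim V(k')$, and $\norm V_{L^2}\lesssim h^\beta$ by Minkowski's inequality. Since $\int_\R(1+|k|^2)^{-a}\,dk_d\lesssim|k'|^{1-2a}$,
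\[
 \norm{\Pi v_0}_{-a}^2\lesssim\int_{\R^{d-1}}\min\{1,|hk_1|^{2m}\}\,|k'|^{1-2a}\,V(k')^2\,dk'\lesssim h^{2a-1+2\beta}.
\]
Using the first estimate for $\beta\le1$ and the second for $\beta>1$, we obtain from \eqref{eq:forward} that $\norm{A(u_+-u_-)}\lesssim h^{\beta/\gamma(\beta)}$. If $h^\beta$ is a small multiple of $\delta^{\gamma(\beta)}$, the datum $z=Au_+$ is therefore admissible for both $u_+$ and $u_-$. For one of them, the error of $R(z)$ is at least $\frac12\norm{u_+-u_-}_{L^p}$.
\end{proof}

Linear methods cannot profit from smoothness beyond $\beta=1$. The proof passes to the convex hull of the class, a device known from statistical estimation; cf.\ \cite{DJ}.

\begin{proposition}\label{prop:linear}
For every $\beta>0$ and all sufficiently large $L$, we have $\operatorname{err}_2(R,\delta)^2\gtrsim\delta^{2/(2a+1)}$, uniformly over all linear maps $R:Y\to L^2(\Omega)$.
\end{proposition}
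\begin{proof}
Let $u_0=\rd\sign\phi_0$ on $\R^d$, let $\Theta$ be translation by $h$ in the direction $x_d$, and let $m>a$ be an integer. For small $h$, the function $v=2^{-m-1}(I-\Theta)^{m+1}u_0$ is supported in $K$ and has the form $\sum_i\lambda_iu_i$ with $u_i\in\calF_\beta$ and $\sum_i|\lambda_i|=1$. It equals $2^{-m}\rd$ on $Q\cap\{0<x_d<h\}$, so $\norm v_{L^2}^2\gtrsim h$. Furthermore,
\[
 \norm{Av}\lesssim\norm v_{-a}\lesssim h^a\norm{(I-\Theta)u_0}_{L^2}\lesssim h^{a+1/2}.
\]
Choose $h\asymp\delta^{2/(2a+1)}$ such that $\norm{Av}\le\delta$. The data $z_i=Au_i-\sign(\lambda_i)Av$ are admissible for $u_i$, and $\sum_i\lambda_iz_i=0$. Hence $v=\sum_i\lambda_i(u_i-Rz_i)$, which gives $\norm v_{L^2}\le\operatorname{err}_2(R,\delta)$.
\end{proof}

\subsection{Exact rates}

Combining these bounds yields our main result on two-valued solutions. Note that the method \eqref{eq:ivanov}, \eqref{eq:dp} uses none of $\beta$, $L$, $K$, and $\rd$.

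\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{ass:A} and \ref{ass:smooth} hold, let $\beta>0$, and let $L$ be sufficiently large.
\begin{enumerate}
\item If $\beta\le1$ or $\beta<a-\frac12$, quasi-solutions attain the minimax rate:
\[
 \sup_{\ud\in\calF_\beta}e_{p,\Omega}(\delta)^p\asymp\inf_R\operatorname{err}_p(R,\delta)^p\asymp\delta^{\gamma(\beta)}.
\]
\item If $\beta>\max\{1,a-\frac12\}$ and $a\ne\frac32$, then $e_{p,\Omega}(\delta)^p\asymp\delta^{\gamma_*}$ for every non-constant $\ud\in\calF_\beta$.
\item If $\beta=a-\frac12>1$, then $\delta^{1/2}\lesssim e_{p,\Omega}(\delta)^p\lesssim\delta^{1/2}|\log\delta|^{1/4}$ for every non-constant $\ud\in\calF_\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\phi$ has different signs at $x$ and $x+x_0$, then $|\phi(x)|\lesssim|x_0|^{\min\{\beta,1\}}$. By \eqref{eq:class}, Proposition~\ref{prop:rough} therefore applies uniformly on $\calF_\beta$ with exponent $\min\{\beta,1\}$. In view of \eqref{eq:reduction}, it gives the upper bounds if $\beta\le1$ or $a<\frac32$. Proposition~\ref{prop:smooth} gives them in all other cases.

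For small $\delta$, all admissible data satisfy $\norm z>\delta$. Indeed, $\norm{Au}\gtrsim1$ on $\calF_\beta$, as one sees by testing with a non-negative, non-zero function in $C_c^\infty(\Omega\setminus K)$. Since $r(\cdot,z)$ decreases continuously from $\norm z$ to $0$, a radius satisfying \eqref{eq:dp} exists. Selecting one for each $z$ defines a map $R$ with $\operatorname{err}_p(R,\delta)\le\sup_{\ud\in\calF_\beta}e_{p,\Omega}(\delta)$. Thus (i) follows from Proposition~\ref{prop:minimax}.

Every element of $\calF_\beta$ has a plateau in $\Omega\setminus K$. The lower bounds in (ii) and (iii) hence follow from \eqref{eq:reduction} and Proposition~\ref{prop:lower}(i).
\end{proof}

For solutions that also take intermediate values, the rate on the active set depends on whether its boundary is included.

\begin{theorem}\label{thm:active}
Let Assumptions~\ref{ass:A} and \ref{ass:smooth} hold, and let $\ud$ have a plateau.
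\begin{enumerate}
\item If $\calA\subset K$, $s\in BV(\R^d)$, and $\norm{\ud}_{L^\infty(\Omega\setminus\calA)}<\rd$, then $e_{p,\calA}(\delta)^p\asymp\delta^{2/(2a+1)}$.
\item Let $\ud=\rd$ almost everywhere (or $\ud=-\rd$ almost everywhere) on an open set $O\subset\Omega$, and let $G\subset O$ be compact with $|G|>0$. Then $e_{p,G}(\delta)^p\asymp\delta$, whereas the worst-case error in $L^\infty(G)$ is bounded away from zero.
\item In the situation of (ii), let $0<\delta_n<\norm y$ with $\delta_n\to0$. All sequences $u_n\in S(\delta_n)$ converge to $\ud$ almost everywhere on $G$ if and only if $\sum_n\delta_n<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim (i) follows from \eqref{eq:reduction}, Proposition~\ref{prop:rough} with $\beta=1$, and Proposition~\ref{prop:lower}(ii).

For (ii), take $f=A^*w\in C_c^\infty(O)$ with $f\ge\one_G$. Every $u\in T(\delta)$ satisfies
\[
 \norm{u-\ud}_{L^1(G)}\le\Big|\int_\Omega f(u-\ud)\,dx\Big|\le\norm w\,\delta.
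\]
Since $(1-\delta/\norm y)\ud\in T(\delta)$, we obtain $\Phi_G(\delta)\asymp\delta$, and \eqref{eq:reduction} applies. Reversing the sign of $\ud$ on a subset of $G$ of sufficiently small positive measure produces an element of $T(\delta)$, by Lemma~\ref{lem:adjoint}. The modulus for $L^\infty(G)$ thus equals $2\rd$, and Theorem~\ref{thm:exact} completes the proof of (ii).

If $\sum_n\delta_n<\infty$, then $\sum_n\norm{u_n-\ud}_{L^1(G)}<\infty$ by (ii), which gives convergence almost everywhere. Suppose that $\sum_n\delta_n=\infty$. Apply Proposition~\ref{prop:face} to a non-zero test function that is supported in $O\setminus G$ and has the sign of $\ud$, and choose $c>0$ with $2\rd c\norm{A\one_G}<\eps$. Divide the indices into finite blocks on each of which $\sum c\delta_n\ge1$. For each block, cover $[0,1)$ by subintervals $J_n$ with $|J_n|\le c\delta_n$, and put
\[
 F_n=\{x\in G:(Mx_1\bmod1)\in J_n\}.
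\]
As $M\to\infty$, we have $\one_{F_n}\convw|J_n|\one_G$. We can therefore choose one $M$ per block such that $(1-2\one_{F_n})\ud\in T(\eps\delta_n)$. Then $u_n=(1-\kappa\delta_n)(1-2\one_{F_n})\ud\in S(\delta_n)$ for large $n$. Each point of $G$ lies in infinitely many $F_n$, so $u_n\to\ud$ fails almost everywhere on $G$.
\end{proof}

\section{Inverse source problem}\label{sec:example}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, $Y=L^2(\Omega)$, and $c>0$. As in \cite{CK}, let $Au$ be the weak solution $y$ of
\[
 -\Delta y+cy=u\quad\text{in }\Omega,\qquad\partial_\nu y=0\quad\text{on }\partial\Omega .
\]
This operator extends to a compact, self-adjoint, injective operator on $L^2(\Omega)$, which implies Assumption~\ref{ass:A}.

Assumption~\ref{ass:smooth} holds with $a=2$. Testing the equation with $1$ gives $\int_\Omega v\,dx=c\int_\Omega Av\,dx$. For $f\in H^2(\R^d)$ and $\psi\in C_c^\infty(\Omega)$, we have
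\[
 \int_\Omega f\psi v\,dx=\int_\Omega Av\,(-\Delta+c)(\psi f)\,dx,
\]
and hence $\norm{\psi v}_{-2}\lesssim\norm{Av}$. If $\tilde\psi\in C_c^\infty(\Omega)$ equals $1$ on $\operatorname{supp}\psi$, interior elliptic regularity gives for all $w\in L^2(\Omega)$ that
\[
 |(A(\psi v),w)_{L^2}|\le\norm{\psi v}_{-2}\norm{\tilde\psi Aw}_2\lesssim\norm{\psi v}_{-2}\norm w_{L^2}.
\]

Here, having a plateau is equivalent to the source condition $R(A^*)\cap\partial\norm{\cdot}_{L^\infty}(\ud)\ne\emptyset$ used in \cite[Sec.~3.3]{CK}. Indeed, an element $\xi$ of this intersection is non-zero and continuous in $\Omega$, and $\ud=\rd\sign\xi$ almost everywhere on $\{\xi\ne0\}$. Conversely, a normalized test function of the right sign that is supported in a plateau belongs to the intersection. Under the same hypothesis that gives the Bregman rate in \cite{CK}, Theorem~\ref{thm:exact} therefore determines the order of the error in every seminorm. Table~\ref{tab:rates} lists the resulting rates.

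\begin{table}[ht]
\centering
\caption{exact order of $e_{p,G}(\delta)^p$ for the inverse source problem}\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
exact solution & set $G$ & order\\
\midrule
arbitrary & $|G\setminus\calA|>0$ & $1$\\
with a plateau & compact in the plateau, $|G|>0$ & $\delta$\\
as in Theorem~\ref{thm:active}(i) & $\calA$ & $\delta^{2/5}$\\
worst case in $\calF_\beta$, $0<\beta\le1$ & $\Omega$ & $\delta^{2\beta/(\beta+4)}$ (minimax)\\
worst case in $\calF_\beta$, $1<\beta<3/2$ & $\Omega$ & $\delta^{2\beta/(2\beta+3)}$ (minimax)\\
non-constant in $\calF_\beta$, $\beta>3/2$ & $\Omega$ & $\delta^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Consider a source consisting of finitely many interior Lipschitz inclusions of different constant heights. The first three rows show that its strongest inclusions are recovered in $L^1$ with worst-case rate $\delta^{2/5}$, and with rate $\delta$ away from their edges. Elsewhere, strong convergence fails in the worst case. This matches the sharp inclusions on a noisy background reported in \cite[Sec.~5]{CK}. It also shows that the decay of the global $L^2$ and $L^\infty$ errors observed there on a fixed mesh cannot hold in the worst case for the continuous problem.

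\section{Conclusion}

In $L^\infty(\Omega)$, the weak* convergence of quasi-solutions can be replaced by an exact description of the strong error. For compact operators, strong convergence holds on the active set and on no larger set, and it requires the radii to converge to $\norm{\ud}_{L^\infty}$. For finitely smoothing operators, its speed is governed by the geometry of that set. On two-valued solutions, the norm constraint and the discrepancy principle adapt optimally to the unknown smoothness of the interface until saturation sets in.

Some questions remain. Our bounds differ by the factor $|\log\delta|^{1/4}$ at $\beta=a-\frac12>1$, and the saturation statement excludes $a=\frac32$. Saturation is proved for the worst case under the rule \eqref{eq:dp}; we do not know whether another choice of the radius extends the range of optimality. It would also be useful to know whether Theorem~\ref{thm:exact} holds without a plateau, and whether Proposition~\ref{prop:face}, which is valid for general $U$, leads to exact rates in other non-reflexive spaces.

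\end{document}
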